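\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\hypersetup{hidelinks}

\def\x{{\mathbf x}}
\def\X{{\mathbf X}}
\def\y{{\mathbf y}}
\def\w{{\mathbf w}}
\def\W{{\mathbf W}}
\def\bb{{\mathbf b}}
\def\q{{\mathbf q}}
\def\e{{\mathbf e}}
\def\g{{\mathbf g}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\br{{\mathbf r}}
\def\bp{{\mathbf p}}
\def\Z{{\mathbf Z}}
\def\M{{\mathbf M}}
\def\Q{{\mathbf Q}}
\def\G{{\mathbf G}}
\def\bH{{\mathbf H}}
\def\I{{\mathbf I}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\bTheta{{\boldsymbol\Theta}}
\def\bzeta{{\boldsymbol\zeta}}
\def\eps{\varepsilon}
\newcommand{\nH}[1]{\|#1\|_{\bH}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Widths for Lazy Bias-Only Training of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
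\maketitle

\begin{abstract}
When only the biases of a one-hidden-layer ReLU network are trained, its tangent kernel moves only through flips of activation codes. Chaudhari and Moura bounded the number of flips per input by $K\sqrt m$ at width $m$ over a fixed horizon. Their $K$ grows with the horizon and quadratically with the sample size $n$. We remove the horizon and determine the dependence on $n$. For bounded data with input separation $\Delta$, width $\tilde O(n^2/\Delta^4)$ keeps the kernel spectrally equivalent to its infinite-width limit for all time, and the loss decays exponentially. Neither exponent can be lowered: some well-separated datasets cannot be fitted by any biases below width $n^{2-o(1)}$. For incoherent inputs, such as random points in high dimension, nearly linear width suffices. In both regimes the flip bound holds for all time with $K=\tilde O(\sqrt n/\Delta)$, and the factor $\sqrt n$ is optimal up to logarithms.
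\end{abstract}

\section{Introduction}
\label{sec:intro}
A network trains lazily when its neural tangent kernel (NTK) stays nearly constant~\cite{jacot,chizat}. How much width this takes is of particular interest when only the biases are learned~\cite{williams,zaken}, since the width is then the number of trainable parameters. Chaudhari and Moura~\cite{cm} observed that the bias-only NTK of a one-hidden-layer ReLU network is an inner product of binary activation codes. Their main estimate~\cite[Proposition~5]{cm} says that, with probability $1-\delta$ and up to a fixed time $T$, at most $K\sqrt m$ of the $m$ code bits of each unit-norm training input flip. Each kernel entry therefore drifts by $O(K/\sqrt m)$. For $n$ samples with bounded targets, their proof yields $K$ of order $Tn^2\delta^{-3/2}$. The estimate is thus informative only for $m\gtrsim T^2n^4$, and it does not show that the loss tends to zero at any finite width.

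We measure the drift relative to the limiting kernel, direction by direction. A flip that affects many inputs at once can be large in norm, but it then acts in a direction where the kernel is also large. The structure of bias-only training makes this comparison possible: as its bias varies, a neuron runs through a nested sequence of activation patterns, which can be controlled by a maximal inequality.

\textbf{Contributions.} Let $\Delta$ be the separation of the inputs, let the targets be bounded, and let $\tilde O$ hide logarithms. Theorem~\ref{thm:main} gives the following for all $t\ge0$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item For arbitrary distinct bounded inputs, width $\tilde O(n^2/\Delta^4)$ keeps the kernel within any fixed factor $1\pm\eps$ of its limit in the positive semidefinite order. Training converges exponentially and follows least squares on the initial codes.
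\item For inputs with pairwise correlations at most $\mu$, the factor $n^2$ improves to $n^{1+O(1/\log(1/\mu))}$. The width is $\tilde O(n)$ for normalized random inputs in dimension $n^{\Omega(1)}$.
\item The flip and drift bounds of~\cite{cm} hold with $T=\infty$ and $K=\tilde O(\sqrt n/\Delta)$.
\end{itemize}
Each of the exponents in $n^2/\Delta^4$ is optimal (Proposition~\ref{prop:lower}), and so is the factor $\sqrt n$ in $K$ (Proposition~\ref{prop:flips}). Linear width is necessary because the kernel has rank at most $m$.

\textbf{Related work.} The flip count in~\cite{cm} follows Du et al.~\cite{du}, who trained the first-layer weights at width of order $n^6/\lambda^4$, where $\lambda$ is the least eigenvalue of the limiting kernel. Song and Yang~\cite{song} reduced this to $\tilde O(n^4/\lambda^4)$, and to $\tilde O(n^2/\lambda^4)$ under near-orthogonality assumptions. The quartic bound was extended to trainable biases in~\cite{yang}. In our setting $\lambda$ and $\Delta$ agree up to a factor $O(\sqrt{\log n})$, and the general argument of~\cite{song} leads to $K=\tilde O(n/\Delta)$ at width $\tilde O(n^4/\Delta^4)$. Oymak and Soltanolkotabi~\cite{oymak} need $n^4/d^2$ trainable weights for random inputs with $d\le n\lesssim d^2$. Smaller widths are known when both layers are trained~\cite{nguyen,polaczyk}. Song and Yang record a question of Y.~T.~Lee, whether nearly linear width suffices. For bias-only training our answer is yes on sufficiently incoherent inputs and no in general.

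Several of our tools are borrowed. The bound $\lambda\gtrsim\Delta/\sqrt{\log n}$ is known (see~\cite{becchetti} and the references there), and we rederive it along the way. The path-length estimate is that of~\cite{oymak}, and separating the few neurons that move far is standard~\cite{allenzhu,oymak}. We also use the Rademacher--Menshov dyadic decomposition, a Gaussian moment bound in the spirit of Taqqu~\cite{taqqu}, and PAC-Bayesian smoothing~\cite{langford,oliveira}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{ReLU Networks and Activation Codes}
We use the model of~\cite{cm},
\[
f(\x;\bb)=\frac{s_w}{\sqrt m}\,\w_2^\top\sigma\Big(\frac{s_w}{\sqrt d}\W_1\x+s_b\bb\Big),\qquad \sigma(a)=\max(a,0).
\]
The entries of $\W_1$ and of the initial bias $\bb_0$ are standard Gaussian, those of $\w_2$ are uniform signs, and all are independent. We set $c=s_w^2s_b^2$. The letter $C$ denotes positive constants that depend only on $s_w$ and $s_b$. In hypotheses, $C$ is taken sufficiently large.

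The training inputs $\x_1,\dots,\x_n\in\R^d$, $n\ge2$, are distinct and satisfy $\|\x_i\|_2\le\sqrt d$. With the thresholds $\gamma_{ij}=-\frac{s_w}{s_b\sqrt d}\w_{1,j}^\top\x_i$, where $\w_{1,j}^\top$ is row $j$ of $\W_1$,
\[
f(\x_i;\bb)=\sqrt{c/m}\,\sum_{j}w_{2,j}\,\sigma(b_j-\gamma_{ij}).
\]
A \emph{pattern} of neuron $j$ at $s\in\R$ is a vector $\q\in[0,1]^n$ with $q_i=1$ if $s>\gamma_{ij}$ and $q_i=0$ if $s<\gamma_{ij}$. A \emph{code matrix} at $\bb$ is a matrix $\Z\in[0,1]^{n\times m}$ whose $j$th column is a pattern of neuron $j$ at $b_j$. Its kernel is $\bTheta=\frac cm\Z\Z^\top$. Choosing $0$ at ties gives the binary codes of~\cite{cm}, and our upper bounds hold for every choice. For a single neuron $\g=(\w,b)\sim\mathcal N(\mathbf 0,\I_{d+1})$ we drop the index $j$ and write $\q(s)$ for its binary pattern at $s$. For an interval $I$ we put $\e_I=(\mathbf 1[\gamma_i\in I])_{i\le n}$.

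Let $\phi_{ii'}$ be the angle between the lifted inputs $\bar\x_i=(s_w\x_i/\sqrt d,\,s_b)$ and $\bar\x_{i'}$. The limiting kernel is $\bTheta^\star=c\bH$, where~\cite[Proposition~4]{cm}
\[
\bH=\E\big[\q(b)\q(b)^\top\big],\qquad H_{ii'}=\tfrac12(1-\phi_{ii'}/\pi).
\]
We write $\nH{\bv}^2=\bv^\top\bH\bv$ and $\lambda=\lambda_{\min}(\bH)$. For a failure probability $\delta\in(0,1)$, define
\[
\Delta=\min_{i\ne i'}\sin\phi_{ii'},\qquad k_0=\Big\lceil\frac{2\log(2n)}{\Delta^2}\Big\rceil,\qquad \omega=k_0^{-1/2},\qquad \ell=\log\frac{4n}{\delta\omega}.
\]
Thus $\omega\le\Delta\le1$, and $\omega$ is of order $\Delta/\sqrt{\log n}$. Computing the area of the triangle $\mathbf 0,\bar\x_i,\bar\x_{i'}$ in two ways gives
\begin{equation}
\frac{\|\x_i-\x_{i'}\|_2}{C\sqrt d}\le\sin\phi_{ii'}\le\frac{s_w\|\x_i-\x_{i'}\|_2}{s_b\sqrt d}.
\label{eq:sep}
\end{equation}

\subsection{Lazy Training}
Let $\br_t=f(\X;\bb_t)-\y\in\R^n$ be the training residual. A bias can be held on a threshold, where the loss $\frac12\|\br\|_2^2$ is not differentiable. We therefore call \emph{gradient flow} any locally absolutely continuous path from $\bb_0$ such that, for almost every $t$,
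\begin{equation}
\dot\bb_t=-\sqrt{c/m}\;\w_2\odot\Z_t^\top\br_t
\label{eq:flow}
\end{equation}
with some code matrix $\Z_t$ at $\bb_t$. This includes every solution with binary codes. The set of allowed velocities is convex, compact, upper semicontinuous in $\bb$ and of linear growth, so a solution exists on $[0,\infty)$~\cite{aubin}. Since $\dot b_{t,j}=0$ almost everywhere on $\{t:b_{t,j}=\gamma_{ij}\}$, the chain rule gives $\dot\br_t=-\bTheta_t\br_t$ for almost every $t$.

If $\bTheta_t\succeq\frac12\bTheta^\star$ on $[0,T)$, then $\frac d{dt}\|\br_t\|_2\le-\frac c2\nH{\br_t}^2/\|\br_t\|_2\le-\frac c2\sqrt\lambda\,\nH{\br_t}$ as long as $\br_t\neq\mathbf 0$. Hence
\begin{equation}
\int_0^T\nH{\br_t}\,dt\le\frac{2\|\br_0\|_2}{c\sqrt\lambda}.
\label{eq:path}
\end{equation}

As in~\cite{cm}, $\tau_t(\x_i)$ is the number of binary code bits of $\x_i$ that differ at times $0$ and $t$. We bound the larger quantity
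\[
\tau(\x_i)=\#\{j: b_{t,j}=\gamma_{ij}\text{ for some }t\ge0\}.
\]

\subsection{Probabilistic Tools}
We use two forms of the matrix Chernoff inequality~\cite[Theorem~1.1]{tropp}. Let $\M_1,\dots,\M_m$ be i.i.d.\ with $\mathbf 0\preceq\M_j\preceq\Lambda\bH$. If $\E\M_j\preceq a\bH$, then with probability at least $1-\delta'$,
\begin{equation}
\textstyle\sum_j\M_j\preceq C\big(am+\Lambda\log(n/\delta')\big)\bH.
\label{eq:chernoff}
\end{equation}
If $\E\M_j=\bH$ and $0<\eps<1$, then $(1-\eps)\bH\preceq\frac1m\sum_j\M_j\preceq(1+\eps)\bH$ with probability at least $1-2ne^{-\eps^2m/(3\Lambda)}$.

Let $P_k$ be the orthonormal Hermite polynomials and $\hat\psi(k)$ the Hermite coefficients of a function $\psi$. Norms of functions refer to the Gaussian measure. We have $P_k'=\sqrt kP_{k-1}$, and $\E[P_k(\xi)P_{k'}(\xi')]=\rho^k\mathbf 1[k=k']$ for standard Gaussians with correlation $\rho$. The operator $U_\rho\psi(u)=\E\psi(\rho u+\sqrt{1-\rho^2}\,\xi)$ multiplies $\hat\psi(k)$ by $\rho^k$ and contracts every $L^p$, $p\geq1$. Hypercontractivity states that $\|U_{1/\sqrt3}\psi\|_4\le\|\psi\|_2$, and that $\E F^4\le9^k(\E F^2)^2$ for a polynomial $F$ of degree at most $k$ in any number of Gaussian variables~\cite[Chapters~9 and~11]{odonnell}.

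\section{Bias-Only Training for All Time}
\label{sec:main}

\subsection{Infinite Width: Shifting a Bias}
Shifting a bias across an interval $I$ changes its pattern by $\e_I$. We first compare this change with the kernel itself.

\begin{proposition}[Short shifts are relatively small]
\label{prop:shift}
For any inputs as above:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item $\lambda\ge\omega/C$;
\item for every fixed interval $I\subset[-\omega,\omega]$, $\;\E[\e_{b+I}\e_{b+I}^\top]\preceq C\,(|I|/\omega)\,\bH$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bu_i=\bar\x_i/\|\bar\x_i\|_2$. For $k\ge k_0$, the matrix with entries $(\bu_i^\top\bu_{i'})^k$ has unit diagonal and off-diagonal entries at most $e^{-k\Delta^2/2}\le1/(2n)$ in magnitude. Its eigenvalues therefore lie in $[\frac12,\frac32]$. Let $\Pi$ be the orthogonal projection onto polynomials in $\g$ of degree less than $k_0$. Expanding degree by degree, for square-integrable $\psi_1,\dots,\psi_n$ we obtain
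\begin{equation}
\tfrac12\Sigma\le\Big\|(1-\Pi)\sum_iv_i\psi_i(\g^\top\bu_i)\Big\|_2^2\le\tfrac32\Sigma,
\qquad \Sigma=\sum_iv_i^2\sum_{k\ge k_0}\hat\psi_i(k)^2.
\label{eq:high}
\end{equation}

(i) For the unit step $\psi$, we have $\sum_k\hat\psi(k)^2\rho^k=\frac14+\frac1{2\pi}\arcsin\rho$. Thus $\hat\psi(k)^2\ge k^{-3/2}/C$ for odd $k$, and \eqref{eq:high} gives $\nH{\bv}^2\ge\omega\|\bv\|_2^2/C$.

(ii) Fix $\bv$ and put $F_s(\w,b)=\bv^\top\q(b+s)$, so that $\|F_0\|_2=\nH{\bv}$. If $I$ has endpoints $s\le s'$, then $\bv^\top\e_{b+I}=F_{s'}-F_s$ almost surely. Entry $i$ of $\e_{b+I}$ is a function of $\g^\top\bu_i$, and it indicates an event of probability at most $|I|$. By \eqref{eq:high} and (i),
\[
\|(1-\Pi)(F_{s'}-F_s)\|_2^2\le\tfrac32|I|\,\|\bv\|_2^2\le C(|I|/\omega)\nH{\bv}^2.
\]
For the low degrees, expand in $b$ alone, $F_s=\sum_kF_s^{(k)}(\w)P_k(b)$. Then
\[
F_s^{(k)}=\sum_{a\ge0}\frac{s^a}{a!}\sqrt{(k+1)\cdots(k+a)}\;F_0^{(k+a)}.
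\]
Indeed, this is Taylor's formula when $F_0$ is replaced by a polynomial in $b$. Both sides are continuous in $F_0\in L^2$, because the left side equals $\E_b[F_0P_k(b-s)e^{sb-s^2/2}]$ and the coefficients on the right are summable. For $k<k_0$ we have $(k+1)\cdots(k+a)\le k_0^a\,a!=\omega^{-2a}a!$. Also $|s'^a-s^a|\le a\omega^{a-1}|I|$. Functions in the range of $\Pi$ have degree less than $k_0$ in $b$, so
\[
\|\Pi(F_{s'}-F_s)\|_2\le\Big(\sum_{k<k_0}\|F_{s'}^{(k)}-F_s^{(k)}\|_2^2\Big)^{1/2}\le\frac{|I|}\omega\sum_{a\ge1}\frac a{\sqrt{a!}}\,\|F_0\|_2 .
\]
Squaring, using $|I|\le2\omega$, and adding the two parts proves (ii).
\end{proof}

Testing $\bH$ on the closest pair of inputs gives $\lambda\le C\Delta$, so $\lambda$, $\omega$ and $\Delta$ agree up to a factor $C\sqrt{\log n}$. Part (ii) tolerates shifts of order $\lambda$ up to logarithms, whereas entrywise estimates tolerate only $\lambda/n$.

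\subsection{One Envelope for All Short Shifts}
The shift of a bias during training depends on the whole network. We therefore need a bound that holds for all shifts simultaneously.

\begin{proposition}[Pattern envelope]
\label{prop:envelope}
For $0<R\le\omega$ there is a matrix $\M_R=\M_R(\w,b)\succeq\mathbf 0$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item $(\q-\q')(\q-\q')^\top\preceq\M_R$ for all patterns $\q,\q'$ at points of $[b-R,b+R]$;
\item $\M_R\preceq C\ell^2(n/\omega)\bH$ and $\E\M_R\preceq C\ell^2(R/\omega)\bH$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eta=\Delta/n^4$, $\Gamma=2n^2(1+s_w/s_b)$ and $L=\lceil\log_2(2\Gamma/\eta)\rceil\le C\ell$. Put $\nu=1$ if the thresholds all lie in $[-\Gamma,\Gamma]$ and are more than $\eta$ apart, and $\nu=n$ otherwise. Each $\gamma_i$ has standard deviation at most $s_w/s_b$. By \eqref{eq:sep}, each difference $\gamma_i-\gamma_{i'}$ is Gaussian with standard deviation at least $\Delta$. Hence $\Pr(\nu=n)\le\frac1{4n^3}+\binom n2\frac\eta\Delta\le n^{-2}$, and $\E\nu^2\le2$.

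Let $J=[b-R,b+R]$, partitioned into $2^L$ cells of equal length. For later use we also allow $J=\R$, in which case we partition $[-\Gamma,\Gamma]$ in this way and extend the two outer cells to infinity. In both cases each cell contains at most $\nu$ thresholds. For $1\le k\le L$, let $\mathcal D_k$ be the partition of $J$ into $2^k$ blocks of $2^{L-k}$ consecutive cells.

Let $\q$ be a pattern at $s\in J$. The cells to the left of the one containing $s$ form a disjoint union of at most one block from each $\mathcal D_k$. Applying Cauchy--Schwarz in the cell of $s$ gives
\begin{equation}
|\bv^\top(\q\odot\e_J)|\le\sum_{k=1}^L\max_{I\in\mathcal D_k}|\bv^\top\e_I|+\sqrt\nu\,\|\bv\odot\e_J\|_2.
\label{eq:chain}
\end{equation}
Two patterns at points of $J$ agree in all coordinates with $\gamma_i\notin J$. So (i) holds, by Cauchy--Schwarz again, with
\[
\M_R=4(L+1)\Big(\sum_{k=1}^L\sum_{I\in\mathcal D_k}\e_I\e_I^\top+\nu\,\mathrm{diag}(\e_J)\Big).
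\]
Each level, and the diagonal term, has norm at most $n$. By Proposition~\ref{prop:shift}(ii), each level has expectation at most $C(R/\omega)\bH$. Since $\nu$ depends only on $\w$, the diagonal term has expectation at most $2R\,\I$. Part (ii) now follows from $\I\preceq C\bH/\omega$.
\end{proof}

The envelopes of different neurons are independent, so \eqref{eq:chernoff} controls all bias vectors within distance $R$ of $\bb_0$ in each coordinate. This will be enough at quadratic width.

\subsection{Incoherent Inputs Tolerate Long Shifts}
At nearly linear width we can bound the bias movement only on average, and some neurons may move far. Call the inputs \emph{$\mu$-incoherent}, where $0<\mu\le1/81$, if they have a common norm $\varrho$ and $|\x_i^\top\x_{i'}|\le\mu\varrho^2$ for $i\ne i'$. Put
\[
\beta=\frac{\log81}{\log(1/\mu)},\qquad N_j(\bv)=\max\big\{|\bv^\top\q|:\q\text{ is a pattern of neuron $j$ at some }s\in\R\big\}.
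\]

\begin{proposition}[Few neurons carry little of the kernel]
\label{prop:few}
Let the inputs be $\mu$-incoherent, let $0<\eps<1$, and let $m\ge C\ell^2n/(\eps^2\omega)$. With probability at least $1-\delta/4$,
\[
\sum_{j\in S}N_j(\bv)^2\le\Big(\frac\eps{16}\Big)^2m\,\nH{\bv}^2
\quad\text{for all $\bv\in\R^n$ and all $S$ with }|S|\le m_*:=\frac{\eps^4\omega^2m}{C\ell^7n^\beta}.
\]
\end{proposition}

\begin{proof}
We bound the fourth moment of the seminorm $N$ of one neuron, and then count its large values uniformly in $\bv$. Throughout, $\nH{\bv}=1$.

\emph{Kernel expansion.}
Let $\alpha=s_w\varrho/(s_b\sqrt d)$. Then $\omega/2\le\alpha\le s_w/s_b$ by \eqref{eq:sep}. The variables $\xi_i=\gamma_i/\alpha$ are standard Gaussians with correlations $G_{ii'}=\x_i^\top\x_{i'}/\varrho^2$. We have $\bH=\sum_{k\ge0}a_k\G^{\circ k}$, where the entrywise powers $\G^{\circ k}$ are positive semidefinite and
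\[
\sum_{k\ge0}a_k\rho^k=\frac14+\frac1{2\pi}\arcsin\frac{1+\alpha^2\rho}{1+\alpha^2},\qquad a_k\ge0.
\]
With $p=1/(2+\alpha^2)$, the derivative of the right side is
\[
\frac{\alpha\sqrt p}{2\pi\sqrt{(1-\rho)(1+(1-2p)\rho)}}
=\frac{\alpha\sqrt p}{2\pi^2}\int_0^\pi\frac{d\vartheta}{1-\rho\,(p+(1-p)\cos\vartheta)}.
\]
So $(k+1)a_{k+1}$ is $\alpha\sqrt p/(2\pi)$ times the mean of $(p+(1-p)\cos\vartheta)^k$ over $[0,\pi]$. In the binomial expansion, odd powers of $\cos\vartheta$ have mean zero. Even powers have mean at least $(2k+2)^{-1/2}$ and total weight $\frac12(1+(2p-1)^k)\ge p\geq 1/C$. Together with $a_0\ge\frac14$, this gives $a_k\ge\omega(k+1)^{-3/2}/C$, and hence
\begin{equation}
\bv^\top\G^{\circ k}\bv\le C(k+1)^{3/2}/\omega\qquad(k\ge0).
\label{eq:powers}
\end{equation}

\emph{Fourth moment.}
Let $k_1=\lceil2\log n/\log(1/\mu)\rceil\le C\ell$. Then $9^{k_1}\le9n^\beta$ and $(9\mu)^{k_1}\le\mu^{k_1/2}\le1/n$. Fix an interval $I$ and let $p_I=\Pr(\gamma_1\in I)$. Write $\mathbf 1[\alpha\xi\in I]=\chi(\xi)+\psi(\xi)$, where $\chi$ collects the Hermite degrees below $k_1$. By hypercontractivity and \eqref{eq:powers},
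\begin{equation}
\E\Big(\sum_iv_i\chi(\xi_i)\Big)^4\le9^{k_1}\Big(\sum_{k<k_1}\hat\chi(k)^2\,\bv^\top\G^{\circ k}\bv\Big)^2\le\frac{Cn^\beta\ell^3p_I^2}{\omega^2}.
\label{eq:low4}
\end{equation}
Likewise $\|\psi\|_4^4\le8(p_I+9^{k_1}p_I^2)\le Cn^\beta p_I$.

To treat $\psi$, take at most four distinct indices $i$, with multiplicities $r_i\ge1$ summing to $4$. Their correlation matrix is $(1-3\mu)\I+3\mu\G'$, where $\G'$ has unit diagonal and off-diagonal entries at most $\frac13$ in magnitude. Thus $\G'\succeq\mathbf 0$. We can then write $\xi_i=\sqrt{3\mu}\,\xi_i'+\sqrt{1-3\mu}\,\xi_i''$, with $\xi'\sim\mathcal N(\mathbf 0,\G')$ and independent standard Gaussians $\xi_i''$. Integrating out $\xi''$ and applying H\"older's inequality gives
\[
\Big|\E\prod_i\psi(\xi_i)^{r_i}\Big|\le\prod_i\big\|U_{\sqrt{3\mu}}(\psi^{r_i})\big\|_{4/r_i}.
\]
Each factor is at most $\|\psi\|_4^{r_i}$. If $r_i=1$, hypercontractivity improves this to
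\[
\|U_{3\sqrt\mu}\,\psi\|_2\le(9\mu)^{k_1/2}\|\psi\|_2\le n^{-1/2}\|\psi\|_4.
\]
Now expand $(\sum_iv_i\psi(\xi_i))^4$ and group the terms by the $15$ ways in which four indices can coincide. Since $n^{-1/2}\|\bv\|_1\le\|\bv\|_2$ and $\|\bv\|_r\le\|\bv\|_2$ for $r\ge2$,
\begin{equation}
\E\Big(\sum_iv_i\psi(\xi_i)\Big)^4\le15\,\|\psi\|_4^4\,\|\bv\|_2^4\le\frac{Cn^\beta p_I}{\omega^2}.
\label{eq:high4}
\end{equation}
The $p_I$ sum to $1$ over any partition of $\R$. Hence \eqref{eq:chain} with $J=\R$, \eqref{eq:low4} and \eqref{eq:high4} give
\[
\E N(\bv)^4\le(L+1)^3\Big(\sum_{k=1}^L\sum_{I\in\mathcal D_k}\E(\bv^\top\e_I)^4+2\|\bv\|_2^4\Big)\le\kappa:=\frac{C\ell^7n^\beta}{\omega^2},
\]
where we may assume $\kappa\ge1$.

\emph{Uniform counting.}
Let $\Lambda=n/\lambda\le Cn/\omega$. Almost surely the thresholds are distinct, and $N(\bu)$ is the maximum of $n$ terms $|\bu^\top\q|$ with $\q^\top\bH^{-1}\q\le\Lambda$. In particular $N(\bv)^2\le\Lambda$. Fix $\theta\in[1,\Lambda]$ and put
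\[
X(\bu)=\#\{j:N_j(\bu)^2>\theta\},\qquad \mathsf P(\bu)=\Pr(N(\bu)^2>\theta).
\]
Let $\bzeta\sim\mathcal N(\mathbf 0,\varsigma^2\bH^{-1})$ be independent of the network, with $\varsigma^2=\theta/(8\Lambda\log(2n\Lambda^2))$. A Gaussian tail bound gives $\Pr(N(\bzeta)^2>\theta/4)\le\Lambda^{-2}\le\theta^{-2}$. With Markov's inequality for $N(\bv)^4$, it follows that $\E_{\bzeta}\mathsf P(\bv+\bzeta)\le17\kappa/\theta^2$.

For fixed $\bu$, the binomial variable $X(\bu)$ satisfies $\E e^{X(\bu)-2m\mathsf P(\bu)}\le1$. So with probability at least $1-\delta'$ over the network, $\E_{\bzeta}e^{X(\bzeta)-2m\mathsf P(\bzeta)}\le1/\delta'$. The law of $\bv+\bzeta$ has relative entropy $1/(2\varsigma^2)$ with respect to that of $\bzeta$. On this event, the inequality $\E_{\mathcal Q}F\le\mathrm{KL}(\mathcal Q\|\mathcal P)+\log\E_{\mathcal P}e^F$ therefore gives, for all $\bv$ at once,
\[
\E_{\bzeta}X(\bv+\bzeta)\le2m\,\E_{\bzeta}\mathsf P(\bv+\bzeta)+\frac1{2\varsigma^2}+\log\frac1{\delta'}.
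\]
By convexity, $N_j(\bv)\le\max\{N_j(\bv+\bzeta),N_j(\bv-\bzeta)\}$, so $X(\bv)\le2\E_{\bzeta}X(\bv+\bzeta)$. Taking $\delta'=\delta/(C\ell)$, we conclude that
\[
X(\bv)\le68\,m\kappa/\theta^2+C\Lambda\ell/\theta .
\]
Let $\theta_0\ge1$. With probability at least $1-\delta/4$, this holds at all of the at most $C\ell$ levels $\theta=\theta_0,2\theta_0,4\theta_0,\dots$ in $[1,\Lambda]$. Grouping the neurons by the range $(\theta,2\theta]$ that contains $N_j(\bv)^2$ yields
\[
\sum_{j\in S}N_j(\bv)^2\le|S|\theta_0+272\,m\kappa/\theta_0+C\Lambda\ell^2.
\]
Choose $\theta_0$ to be a large constant times $\kappa/\eps^2$. Under the assumptions on $|S|$ and $m$, each term is then at most $\frac13(\eps/16)^2m$.
\end{proof}

Thus a small set of neurons has little effect on the kernel, wherever their biases go.

\subsection{How Much Width Keeps Training Lazy?}

\begin{theorem}[Lazy training for all time]
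\label{thm:main}
Let $\eps\in(0,\frac12]$, $\delta\in(0,1)$ and $Y\ge n$. Suppose that
\[
\text{\rm(a)}\quad m\ge C\ell^5\,\frac{nY}{\eps^4\omega^4},
\qquad\text{or}\qquad
\text{\rm(b)}\quad\text{the inputs are $\mu$-incoherent and }\ m\ge C\ell^{12}\,\frac{n^\beta Y}{\eps^8\omega^5}.
\]
With probability at least $1-\delta$, the following hold for every target with $\|\y\|_2^2\le Y$, every gradient flow, and all $t\ge0$:
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item $(1-\eps)\bTheta^\star\preceq\bTheta_t\preceq(1+\eps)\bTheta^\star$;
\item $\|\br_t\|_2\le e^{-(1-\eps)c\lambda t}\|\br_0\|_2$ and $\|\br_t-e^{-t\bTheta_0}\br_0\|_2\le2\eps\|\br_0\|_2$;
\item for all $i,i'$, with $K=C\ell^{3/2}\sqrt Y/\omega$,
\[
\tau_t(\x_i)\le\tau(\x_i)\le K\sqrt m,\qquad |(\bTheta_t-\bTheta_0)_{ii'}|\le\frac{2cK}{\sqrt m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Either hypothesis implies $m\ge C\ell^3n/(\eps^2\omega)$ and $m\ge Y/\omega^4$. Apart from Proposition~\ref{prop:few}, we use five events, each with failure probability at most $\delta/8$. None depends on $\y$ or on the trajectory.

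\emph{Initialization.}
For a uniform sign $w$ and an independent Gaussian $h$, we have $\E e^{uw\sigma(h)}\le\E\cosh(uh)$. Thus $f(\x_i;\bb_0)$ is sub-Gaussian with variance proxy at most $C$. Our first event is $\|f(\X;\bb_0)\|_\infty^2\le C\ell$, which gives $\|\br_0\|_2^2\le C\ell Y$. Set $R=\eps^2\omega/(C\ell^2)$ with $C$ large. The matrix Chernoff inequality and Proposition~\ref{prop:envelope} give the next two events,
\begin{equation}
(1-\tfrac\eps8)\bH\preceq\tfrac1m\Z_0\Z_0^\top\preceq(1+\tfrac\eps8)\bH,
\qquad
\sum_j\M_R(\w_{1,j},b_{0,j})\preceq(\tfrac\eps8)^2m\bH.
\label{eq:init}
\end{equation}

\emph{Kernel stability.}
Let $\mathcal U$ be the ball $\{\|\bb-\bb_0\|_\infty\le R\}$ in case (a), and the ball $\{\|\bb-\bb_0\|_2\le R\sqrt{m_*}\}$ in case (b). Let $\Z$ be a code matrix at a point of $\mathcal U$. The set $S$ of neurons that have moved by more than $R$ is empty in case (a), and $|S|\le m_*$ in case (b). By \eqref{eq:init} and Proposition~\ref{prop:few},
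\[
\|(\Z-\Z_0)^\top\bv\|_2^2\le(\tfrac\eps8)^2m\nH{\bv}^2+4\sum_{j\in S}N_j(\bv)^2\le(\tfrac\eps4)^2m\nH{\bv}^2 .
\]
Hence $\|\Z^\top\bv\|_2$ is within a factor $1\pm\frac{3\eps}8$ of $\sqrt m\nH{\bv}$, and the inequalities in (i) hold throughout $\mathcal U$.

\emph{Bias movement.}
Let $T$ be the first time at which $\bb_t$ reaches the boundary of $\mathcal U$. By \eqref{eq:path} and Proposition~\ref{prop:shift}(i),
\begin{equation}
\int_0^T\nH{\br_t}\,dt\le B:=C\sqrt{\ell Y/\omega}.
\label{eq:B}
\end{equation}
Before time $T$, \eqref{eq:flow} gives
\begin{equation}
\|\dot\bb_t\|_\infty\le\sqrt{\frac{cn}{m\lambda}}\,\nH{\br_t},
\qquad
\|\dot\bb_t\|_2=(\br_t^\top\bTheta_t\br_t)^{1/2}\le\sqrt{2c}\,\nH{\br_t}.
\label{eq:speed}
\end{equation}
Hypothesis (a) gives $\sqrt{cn/(m\lambda)}\,B\le R/2$, and hypothesis (b) gives $\sqrt{2c}\,B\le R\sqrt{m_*}/2$. In either case the path covers at most half the radius of $\mathcal U$, so $T=\infty$. This proves (i).

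\emph{Residuals.}
The first claim of (ii) follows from (i) and $\dot\br_t=-\bTheta_t\br_t$. The difference $\bu_t=\br_t-e^{-t\bTheta_0}\br_0$ satisfies $\dot\bu_t=-\bTheta_0\bu_t-(\bTheta_t-\bTheta_0)\br_t$. By (i),
\[
\tfrac d{dt}\|\bu_t\|_2^2\le-c\nH{\bu_t}^2+4c\eps\nH{\bu_t}\nH{\br_t}\le4c\eps^2\nH{\br_t}^2\le-4\eps^2\tfrac d{dt}\|\br_t\|_2^2 .
\]
Integrating gives the second claim.

\emph{Code flips.}
We show that neurons near the threshold of $\x_i$ do not take a disproportionate share of the movement. Define
\[
\rho=\frac{\ell^{3/2}}{\omega}\sqrt{\frac Ym},\qquad V_j=\int_0^\infty|\dot b_{t,j}|\,dt,\qquad D_j=|b_{0,j}-\gamma_{ij}|,\qquad \pi_j=\min\{1,\rho^2/D_j^2\}.
\]
Note that $m\rho\ge n\ell$. A neuron counted by $\tau(\x_i)$ has $V_j\ge D_j$, and we must show that at most $Cm\rho$ neurons do.

For a single neuron, let $\Q(\w,b)=2\q(b)\q(b)^\top+2\M_\omega(\w,b)$. By Proposition~\ref{prop:envelope}, this matrix dominates $\q\q^\top$ for all patterns within distance $\omega$ of $b$, and
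\[
\Q\preceq C\ell^2(n/\omega)\bH,\qquad \E\Q\preceq C\ell^2\bH.
\]
Let $\bar\Q(\w,b)$ be the average of $\Q(\w,b')$ over $b'\in[b-\frac\omega2,b]$ if $b\ge0$, and over $b'\in[b,b+\frac\omega2]$ otherwise. Then $\bar\Q$ dominates $\q\q^\top$ for all patterns within distance $\omega/2$ of $b$. The Gaussian density $\varphi$ satisfies $\varphi(b)\le2\varphi(b')$ on the averaging interval, so
\[
\varphi(b)\,\bar\Q(\w,b)\preceq\frac4\omega\int_\R\Q(\w,b')\varphi(b')\,db'.
\]
Multiply by $\min\{1,\rho^2/(b-\gamma_i)^2\}$, whose integral in $b$ is $4\rho$. Integrating in $b$ and averaging over $\w$ gives $\E[\pi_j\bar\Q_j]\preceq C\ell^2(\rho/\omega)\bH$, where $\bar\Q_j=\bar\Q(\w_{1,j},b_{0,j})$. Now \eqref{eq:chernoff}, the scalar Chernoff bound and a union bound over $i$ give the last two events: for every $i$,
\begin{equation}
\sum_j\pi_j\bar\Q_j\preceq\frac{C\ell^2m\rho}\omega\,\bH,
\qquad
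\#\{j:D_j\le\rho\}\le Cm\rho .
\label{eq:weighted}
\end{equation}

By Minkowski's inequality, \eqref{eq:B} and \eqref{eq:speed}, $\sum_jV_j^2\le2cB^2$. So the number of neurons with $V_j>\omega/2$ is at most $C\ell Y/\omega^3\le Cm\rho$, where we used $m\ge Y/\omega^4$. All other neurons satisfy $\dot b_{t,j}^2\le\frac cm\br_t^\top\bar\Q_j\br_t$. Minkowski's inequality and \eqref{eq:weighted} then give
\[
\sum_{j:\,V_j\le\omega/2}\pi_jV_j^2\le\frac{C\ell^2\rho}\omega B^2\le Cm\rho^3 .
\]
Each term with $V_j\ge D_j>\rho$ is at least $\rho^2$, so there are at most $Cm\rho$ such terms. Adding the three counts gives $\tau(\x_i)\le Cm\rho=K\sqrt m$.

\emph{Kernel drift.}
Only neurons counted by $\tau(\x_i)$ or $\tau(\x_{i'})$ can change the entry $(i,i')$, each by at most $c/m$. This completes (iii).
\end{proof}

For targets in $[-1,1]$ we may take $Y=n$. Hypothesis (a) then asks for width $\tilde O(n^2/\Delta^4)$ at fixed $\eps$, and $K=\tilde O(\sqrt n/\Delta)$ depends on neither $m$ nor the horizon. Below the width threshold $m_0$ one trivially has $\tau\le m\le\sqrt{m_0m}$. So for distinct inputs, \cite[Proposition~5]{cm} holds at every width with $T=\infty$.

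For independent uniform inputs on the sphere of radius $\sqrt d$, we may take $\mu=C\sqrt{\log n/d}$ with high probability. If $d/\log n\to\infty$, then $\beta\to0$ and $\omega$ is of order $(\log n)^{-1/2}$, so (b) asks for width $n^{1+o(1)}$. If $d\ge n^a$ for a fixed $a>0$, then $n^\beta$ is bounded and width $n\,\mathrm{polylog}\,n$ suffices. On the unit sphere, $\omega$ is smaller by a factor of order $\sqrt d$.

\section{Lower Bounds}
\label{sec:lower}
Part (i) of Theorem~\ref{thm:main} forces $m\ge n$, so the last two widths are nearly optimal. We now show that general inputs need the larger width in (a).

\begin{proposition}[Both exponents are necessary]
\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item For every even $d$ there are $n=d^d$ inputs of norm at most $\sqrt d$, with $1/\omega\le C\log^2n$, and targets $\y\in\{\pm1\}^n$ such that
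\[
\Pr\Big(\exists\,\bb\in\R^m:\ \|f(\X;\bb)-\y\|_2\le\tfrac12\|\y\|_2\Big)\le\frac{Cd\,(2+2\log d)^d\sqrt m}{n}=\frac{\sqrt m}{n^{1-o(1)}}.
\]
\item For the $n=2^d$ unit vectors $\{\pm d^{-1/2}\}^d$, $d\geq2$, with parity targets, the same probability is at most $C\sqrt{m/n^{1.3}}$.
\item For two unit inputs in $\R^2$ and $\y=(1,-1)$, the probability that some gradient flow satisfies $\bTheta_t\succeq\frac12\bTheta^\star$ for almost all $t$ tends to $0$ as $m\Delta^4\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For even $k$, take the inputs $\bp/k$ with $\bp\in\{0,\dots,k-1\}^d$ and the targets $y_\bp=(-1)^{p_1+\dots+p_d}$. Put $S(\w,s)=\sum_\bp y_\bp\,\sigma(\w^\top\bp+s)$. By homogeneity of $\sigma$,
\begin{equation}
\sup_\bb\,\y^\top f(\X;\bb)\le\frac{s_w^2}{k\sqrt{dm}}\sum_j\sup_s|S(\w_{1,j},s)|.
\label{eq:dual}
\end{equation}
The targets are orthogonal to all affine functions of $\bp$, and $\sigma(a)=\frac a2+\frac1{2\pi}\int_\R(1-\cos ua)u^{-2}du$. Therefore
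\[
\sup_s|S(\w,s)|\le\frac1{2\pi}\int_\R\prod_{r=1}^d|D(uw_r)|\,\frac{du}{u^2},
\qquad D(\vartheta)=\sum_{a=0}^{k-1}(-e^{\mathrm i\vartheta})^a .
\]
We have $|D(\vartheta)|\le\min\{k,\ k^2|\vartheta|,\ 1/|\cos(\vartheta/2)|\}$. Hence the integral of $|D|$ over a period is at most $\pi A$, where $A=2+2\log k$, and $|D|\le\sqrt2$ on $[-\frac\pi2,\frac\pi2]$. It follows that the mean of $|D|$ over every interval $[-a,a]$ is at most $A$. A centered Gaussian is a mixture of uniform laws on such intervals, so $\E|D(uw_r)|\le\min\{A,k^2|u|\}$. By independence of the coordinates,
\[
\E\sup_s|S(\w,s)|\le\frac{A^{d-2}}{2\pi}\int_\R\frac{\min\{A,k^2|u|\}^2}{u^2}\,du\le k^2A^d.
\]
The right side of \eqref{eq:dual} thus has expectation at most $CkA^d\sqrt m$. The event in (i) implies $\y^\top f(\X;\bb)\ge n/2$, so Markov's inequality with $k=d$ gives the bound. By \eqref{eq:sep}, $\Delta\ge d^{-3/2}/C$, and hence $1/\omega\le C\log^2n$.

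(ii) Repeat the argument with $k=2$. Centering the grid only shifts $s$, and after rescaling the prefactor in \eqref{eq:dual} is still at most $C/\sqrt m$. Now
\[
|D(\vartheta)|=2|\sin(\vartheta/2)|=\frac4\pi-\frac8\pi\sum_{a\ge1}\frac{\cos a\vartheta}{4a^2-1}.
\]
The cosine of a centered Gaussian has positive mean, so we may take $A=4/\pi$. The probability is at most $C\sqrt m\,(2/\pi)^d$, and $2\log_2(\pi/2)>1.3$.

(iii) Note that $\Delta\to0$. The matrix $\bH$ has eigenvalue $\lambda=\phi_{12}/(2\pi)\ge\Delta/C$ along $(1,-1)$, and an eigenvalue at least $\frac12$ along $(1,1)$. Let $I_j$ be the closed interval between the two thresholds of neuron $j$. By \eqref{eq:sep}, $\E|I_j|^2\le C\Delta^2$. With probability tending to $1$, we therefore have $|f(\x_1;\bb_0)-f(\x_2;\bb_0)|\le1$, and also $\|\br_0\|_2\le\Delta^{-1/4}$.

Suppose that the kernel bound holds. Then $\br_t\to\mathbf 0$, so $f(\x_1)-f(\x_2)$ changes by at least $1$ in the limit. Outside $I_j$, bias $j$ has speed at most $\sqrt{c/m}\,|r_{t,1}+r_{t,2}|\le C\nH{\br_t}/\sqrt m$. By \eqref{eq:path}, it can reach $I_j$ only if it starts within distance $a=C\Delta^{-3/4}/\sqrt m$ of $I_j$. Only these neurons can change $f(\x_1)-f(\x_2)$, each by at most $\sqrt{c/m}\,|I_j|$. The sum of these bounds has expectation at most
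\[
\sqrt{cm}\;\E\big[|I_1|(|I_1|+2a)\big]\le C\big(\sqrt m\,\Delta^2+\Delta^{1/4}\big)\to0,
\]
and Markov's inequality completes the proof.
\end{proof}

Parts (i) and (ii) apply to every algorithm that trains only the biases. For inputs with inverse-polylogarithmic separation, fitting the data and fitting it lazily thus have the same worst-case width exponent, namely $2$. It remains to show that the flip count is sharp.

\begin{proposition}[The flip count is attained]
\label{prop:flips}
Let $s_w=s_b=1$, let $d=n$ be even, and let the inputs be orthogonal with norm $\sqrt d$. Let half of the targets be $1$ and half be $-1$, and let $n\log^{15}n\le m\le n^{3/2}$. With probability tending to $1$ as $n\to\infty$, every gradient flow satisfies, for all large $t$,
\[
\frac1n\sum_i\tau_t(\x_i)\ge\frac{\sqrt{nm}}{C\log^{11}n}.
\]
\end{proposition}

\begin{proof}
All events below have probability tending to $1$. Theorem~\ref{thm:main}(b) applies with $\mu=\delta=1/n$, $\eps=\frac12$ and $Y=n$. Hence $\br_t\to\mathbf 0$, and $\|\bb_t-\bb_0\|_2^2\le Cn\log^{3/2}n$ by \eqref{eq:B} and \eqref{eq:speed}.

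The thresholds are independent standard Gaussians. Let $\eta=2\sqrt{\log n/n}$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}, the empirical distribution function of $n/2$ of them is uniformly within $\eta$ of the Gaussian one, except with probability $2e^{-n\eta^2}$. We may assume this for both label classes of every neuron. Then $|\y^\top\q|\le n\eta$ for every pattern $\q$.

Conditioning on $\bb_0$ and using $\sum_iy_i=0$ shows that $\E(\y^\top f(\X;\bb_0))^2\le n$. We may thus assume $|\y^\top f(\X;\bb_0)|\le n/4$. For large $t$,
\[
\frac n2\le\y^\top\big(f(\X;\bb_t)-f(\X;\bb_0)\big)\le\frac{n\eta}{\sqrt m}\,\|\bb_t-\bb_0\|_1 .
\]
So $\|\bb_t-\bb_0\|_1\ge2ma$, where $a=1/(4\eta\sqrt m)\le1$. By Cauchy--Schwarz, the number of biases displaced by at least $a$ is at least $m^2a^2/\|\bb_t-\bb_0\|_2^2\ge m/(C\log^{5/2}n)$.

Let $\Gamma=\sqrt{8\log\log n}$. By Markov's inequality, at most $m/\log^3n$ neurons have $|b_{0,j}|>\Gamma$, and we discard them. For each remaining displaced neuron, the interval between $b_{0,j}$ and $b_{t,j}$ has Gaussian mass at least $a\varphi(\Gamma+1)\ge a/(C\log^8n)$. This exceeds $4\eta$ for large $n$, because $m\le n^{3/2}$. The interior of the interval therefore contains at least $na/(C\log^8n)$ thresholds, each of which is a flipped bit. Summing over these neurons and dividing by $n$ gives the claim.
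\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Comparing code flips with the limiting kernel gives bounds on bias-only training that hold for all time. Width $\tilde O(n^2/\Delta^4)$ suffices for all bounded separated data, nearly linear width suffices for sufficiently incoherent inputs, and $\tilde O(\sqrt{nm}/\Delta)$ neurons ever flip at a given input. Each of these has the optimal exponent of $n$. Some gaps remain. The exponents of $n$ and $\Delta$ in the width are shown to be optimal separately, and we have not optimized the powers of $\eps$ or of the logarithms. The quadratic lower bound uses inputs of unequal norms. For well-separated inputs on a sphere, our results place the worst-case exponent between $1.3$ and $2$.

\end{document}
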